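# Information Bounds for Pairwise Cross-Component Registration, With a Connection to Optimal Transport

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Cross-component registration estimates time shifts between the components of multivariate functional data one pair at a time, and then reconciles them by least squares. We ask whether the second step can be avoided, and whether the two steps together lose information. The setting is a shift-warping model on the line or the circle, where i.i.d. latent curves with square integrable derivatives are observed in Gaussian white noise. We find the exact information bound for regular pairwise shifts that add up around triangles. The same bound governs pairwise ordering rules that treat all components alike and whose probability of a cycle tends to zero. Such methods lose information unless all subjects share one latent curve. As the noise vanishes, their optimal efficiency tends to the Wasserstein cost of an infinitesimal shift of the population of curves, divided by the cost of shifting each curve. For $p\ge3$ components, least squares applied to regular, asymptotically linear pairwise shifts can be efficient if and only if the latent process is Gaussian with stationary covariance. The best such method has worst-case efficiency $(p+2)/(2p)$ over Gaussian processes, and zero over all processes.

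KEY WORDS: Convolution theorem; Multivariate functional data; Shift registration; Time warping; Transitivity; Wasserstein distance.

## 1. Introduction

The components of multivariate functional data often follow one pattern at different times, as when the legs of a child reach their growth spurt before the trunk. Carroll, Müller and Kneip (2021) introduced cross-component registration (XCR) to estimate such lags. They align each pair of components across a cohort, fit global shifts to the pairwise shifts by least squares, and derive parametric rates and normal limits. Carroll and Müller (2023) extended the model to nonlinear deformations.

The least squares step is needed because the pairwise shifts need not add up. As a consequence, the reported lag between legs and arms may change when sitting height is added to the study. Could a better pairwise criterion give shifts that add up by themselves, at no loss of precision? If not, does least squares recover all the information in the data? We answer both questions for curves observed in white noise.

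The closest earlier result is due to Hahn and Tretter (1973). For a stationary Gaussian signal received by a sensor array, they showed that pairwise correlators followed by least squares attain the Cramér–Rao bound. Efficient shift estimation for a single deterministic shape was studied by Vimond (2010). We prove that, in our model, these two situations and their superposition are the only ones in which the two-step method is efficient, and we determine the loss in all others.

Reconciling pairwise contrasts by averaging goes back to Lehmann (1963). Lumley and Gillen (2016) characterized transitive two-sample tests as comparisons of summaries, and Hązła et al. (2020) gave an Arrow-type theorem for dice. These results describe the form of transitive rules, whereas we determine their best possible accuracy. Our bound projects a score on additive functions, as in zero-rate multiterminal inference (Amari and Han, 1989), although our methods face no communication constraint. Its small-noise limit is a Wasserstein information. That quantity is known to bound the sensitivity of unbiased estimators (Li and Zhao, 2023; García Trillos, Jaffe and Sen, 2025), and here it determines an ordinary asymptotic variance.

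Section 2 introduces the model. Sections 3 and 4 describe pairwise methods without and with reconciliation, and Section 5 illustrates their efficiencies. The theorems are stated in Section 6 and proved in the Appendix.

## 2. A Shift-Warping Model with Measurement Noise

Let $H$ be $L^2(\mathbb R)$ or the space of mean-zero functions in $L^2$ of the circle. Write $U_tz=z(\cdot-t)$ and $Dz=-z'$. The operator $D$ generates $U_t$ and is skew-adjoint and injective. Adding noise to the model of Carroll et al. (2021), we observe

$$dX_{ij}(t)=Z_i(t-\theta_j)\,dt+\sigma\,dW_{ij}(t),\qquad i=1,\dots,n,\quad j=1,\dots,p. \tag{1}$$

The $W_{ij}$ are independent standard Wiener processes and $\sigma>0$. The latent curves $Z_i$ have law $P$ and contain all subject-specific amplitude and phase variation. We write $\langle X,f\rangle=\int f\,dX$ for $f\in H$, $(Z,X_1,\dots,X_p)$ for a generic subject, and $\mathbf X_j=(X_{1j},\dots,X_{nj})$. The targets are $\tau_{jk}=\theta_j-\theta_k$, and $n\to\infty$ with $p$ fixed.

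Applying $U_{-\theta_j}$ to component $j$ reduces local estimation at any $\boldsymbol\theta$ to estimation at $\boldsymbol\theta=0$, where all expectations are taken unless otherwise indicated. Let $\mathrm{pr}_h$ refer to $\theta_1=-\theta_2=h/(2\sqrt n)$. An estimate $\hat\tau_{12}$ is *regular* if $\sqrt n\hat\tau_{12}-h$ has a limit law under $\mathrm{pr}_h$ that does not depend on $h$. Other pairs are treated likewise.

When $q\ge2$ components are observed, the efficient score and the information for $\tau_{12}$ are

$$S_q=\frac{\langle F_q,X_1-X_2\rangle}{2\sigma^2},\qquad I_q=\frac{E\|F_q\|^2}{2\sigma^2},\qquad F_q=E(DZ\mid X_1+\dots+X_q); \tag{2}$$

see Appendix A.1. The benchmark for all methods is the variance $1/I_p$.

## 3. Bivariate Registration Without Reconciliation

### 3.1 Coherent Shifts

Suppose that each $\hat\tau_{jk}$ is computed from $\mathbf X_j$ and $\mathbf X_k$ alone. We call these shifts *coherent* if

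$$\hat\tau_{12}+\hat\tau_{23}+\hat\tau_{31}=o_p(n^{-1/2}).$$

Any estimate of $\boldsymbol\theta$ whose lags are unaffected, to this order, by deleting other components gives coherent shifts.

Let $\mathcal S$ be the space of square integrable antisymmetric functions $\varphi(X_1,X_2)$, with inner product $(\cdot,\cdot)$. It contains the pairwise score $s=S_2$. Put

$$\varphi_{jk}=\varphi(X_j,X_k),\qquad \delta\varphi=\varphi_{12}+\varphi_{23}+\varphi_{31},\qquad \mathcal G=\{\varphi\in\mathcal S:\delta\varphi=0\}.$$

With $g$ the orthogonal projection of $s$ on $\mathcal G$, the *coherent information* is

$$J=Eg^2=\sup_{\varphi\in\mathcal G}\frac{(s,\varphi)^2}{E\varphi^2}. \tag{3}$$

### 3.2 Transitive Orderings

Sometimes only the order of the components is of interest. An *ordering rule* is an antisymmetric function $R_n$ with values $\pm1$, the same for all pairs. The outcome $R_{jk}=R_n(\mathbf X_j,\mathbf X_k)=1$ declares that $\theta_j>\theta_k$. The rule is *asymptotically transitive* if the probability of a cycle,

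$$c_n=\mathrm{pr}_0(R_{12}=R_{23}=R_{31}),$$

tends to zero. No smoothness or linearity is required.

## 4. General Cross-Component Registration

The least squares step of XCR gives $\hat\theta_j=p^{-1}\sum_k\hat\tau_{jk}$, where $\hat\tau_{kj}=-\hat\tau_{jk}$. We call this a *two-step estimate* if each $\hat\tau_{jk}$ is regular and asymptotically linear, with an influence function that depends only on $(X_j,X_k)$. The pairwise criterion is otherwise arbitrary.

If all pairs have the same influence function $\varphi\in\mathcal S$, then $\hat\theta_1-\hat\theta_2$ has influence function

$$\bar\varphi=p^{-1}\Big\{2\varphi_{12}+\sum_{k\ge3}(\varphi_{1k}-\varphi_{2k})\Big\}.$$

By exchangeability and $\sum_j\hat\theta_j=0$, its variance is

$$V_p(\varphi)=\frac2p\big\{E\varphi_{12}^2+(p-2)E\varphi_{12}\varphi_{13}\big\}=E\varphi^2-\frac{p-2}{3p}E(\delta\varphi)^2. \tag{4}$$

Thus a failure of the pairwise shifts to add up reduces the final variance. The *two-step information* is

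$$K_p=\sup_{\varphi\in\mathcal S}\frac{(s,\varphi)^2}{V_p(\varphi)}.$$

Since $E\varphi_{12}\varphi_{13}=E\{E(\varphi_{12}\mid Z,X_1)^2\}\ge0$, we have $(2/p)E\varphi^2\le V_p(\varphi)\le E\varphi^2$. Hence the supremum is attained, and $I_2\le K_p\le pI_2/2$.

## 5. Application to Three Models for the Latent Curves

**One mode of amplitude variation.** Let $Z=\mu+\lambda^{1/2}\xi e$, with $\|e\|=1$ and $\xi$ standard normal. By Theorem 4 below, $J$, $I_2$, $K_p$ and $I_p$ all have the form

$$\frac1{2\sigma^2}\Big\{\|\mu'\|^2+\frac{\lambda^2}{\lambda+\sigma^2/q}\|e'\|^2\Big\}, \tag{5}$$

with $q=1,\ 2,\ (p+2)/2,\ p$, respectively. With four components, as in the Zürich growth data, these values are $q=1,2,3,4$.

**Subject-specific phases.** On the circle of length one, let $Z=f(\cdot-\eta)$. Here $f\in H$ is a trigonometric polynomial with minimal period one, and $\eta$ has a smooth positive density $\pi$. Appendix A.5 shows that

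$$\lim_{\sigma\to0}\frac J{I_p}=1-\Big(\int\frac{dt}{\pi(t)}\Big)^{-1}. \tag{6}$$

For uniform phases, $J=0$ at every noise level. An asymptotically transitive rule then does no better than a coin toss at lags of order $n^{-1/2}$, although unrestricted pairwise comparison can detect them.

**A faint spurt at an unknown time.** Let $f_1,\dots,f_N\in H$ be disjointly supported translates of a smooth function of norm one. Let $Z=\kappa f_\eta$, with $\eta$ uniform on $\{1,\dots,N\}$ and $\kappa^2=0.8\,\sigma^2\log N$. Three components locate the spurt of a subject, but two do not. Appendix A.4 shows that $K_p/I_p\to0$ as $N\to\infty$, for every $p\ge3$.

## 6. Theoretical Results

All results are under model (1) and the following assumptions.

(A1) The $Z_i$ are i.i.d. and independent of the noise.

(A2) $Z$ lies in the domain of $D$ almost surely, $E\|Z\|^2<\infty$, and $0<E\|Z'\|^2<\infty$.

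The bounds hold even if $P$ and $\sigma$ are known. We write $\Phi$ for the standard normal distribution function.

**Theorem 1.**

*(a) If $\hat\tau_{12}$ is regular and the pairwise shifts are coherent, then $J>0$, and the limit law of $\sqrt n\hat\tau_{12}$ is the convolution of $N(0,1/J)$ with a probability law.*

*(b) Every asymptotically transitive ordering rule satisfies*

$$\limsup_{n\to\infty}\ \mathrm{pr}_h(R_{12}=\operatorname{sign}h)\le\Phi(|h|\sqrt J),\qquad h\ne0.$$

*For given $P$ and $\sigma$, an exactly transitive rule attains this bound for all $h$.*

Without transitivity, the sign of the summed score $s$ attains $\Phi(|h|\sqrt{I_2})$. The next result compares the four information numbers.

**Theorem 2.** *Let $p\ge3$.*

*(a) For every two-step estimate, the asymptotic variance of $\sqrt n(\hat\theta_j-\hat\theta_k)$, averaged over pairs, is at least $1/K_p$.*

*(b) If $Z$ is nonrandom, then $J=I_2=K_p=I_p$. Otherwise $J<I_2<K_p\le I_p$.*

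*(c) $K_p=I_p$ if and only if $Z$ is Gaussian and its covariance operator commutes with translations. The mean is unrestricted. On the line, this happens only if $Z$ is nonrandom.*

*(d) The infimum of $K_p/I_p$ is $(p+2)/(2p)$ over Gaussian laws $P$, and $0$ over all laws.*

The two kinds of loss behave differently for precise measurements. Let $P_t$ be the law of $U_tZ$, and let $d_W$ be the 2-Wasserstein distance between laws on $H$.

**Theorem 3.** *The limit $w=\lim_{t\to0}d_W(P,P_t)/|t|$ exists, and $2\sigma^2J\le w^2$ for all $\sigma$. For fixed $P$, as $\sigma\to0$,*

$$\frac{K_p}{I_p}\to1,\qquad \frac J{I_p}\to\frac{w^2}{E\|Z'\|^2}=\lim_{t\to0}\frac{d_W^2(P,P_t)}{E\|U_tZ-Z\|^2}.$$

*For any $\sigma$, $J=0$ if and only if $P_t=P$ for all $t$.*

Coherence is therefore free in the small-noise limit precisely when shifting every curve is, to first order, an optimal way to transport the population.

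For Gaussian $Z$, let $\mu$ be the mean and $(e_a)$ an orthonormal basis of $H$ consisting of covariance eigenfunctions, with eigenvalues $\lambda_a\ge0$. Put $r_a=\lambda_a/(\lambda_a+\sigma^2/p)$. If $\lambda_a>0$, then $e_a$ is in the domain of $D$, and we set $d_{ab}=-d_{ba}=\langle De_a,e_b\rangle$. If $\lambda_a=\lambda_b=0$, set $d_{ab}=0$.

**Theorem 4.** *For Gaussian $Z$ and $p\ge2$,*

$$J=\frac{\|\mu'\|^2}{2\sigma^2}+\frac1{2\sigma^2}\sum_{a<b}\frac{(\lambda_a-\lambda_b)^2}{\lambda_a+\lambda_b+\sigma^2}\,d_{ab}^2,$$

$$I_p=\frac{\|\mu'\|^2}{2\sigma^2}+\frac1{2p}\sum_{a<b}\Big(\frac{r_a^2}{1-r_a}+\frac{r_b^2}{1-r_b}\Big)d_{ab}^2,$$

$$K_p=I_p-\frac{p-2}{2p}\sum_{a<b}\frac{(r_a-r_b)^2\,d_{ab}^2}{4+(p-2)(2-r_a-r_b)}.$$

Finally, the variance bounds are sharp without knowledge of the model.

**Theorem 5.** *Suppose that $\sqrt n$-consistent pairwise starting values are available. Without using $P$ or $\sigma$, one can construct regular estimates of the lags with asymptotic variance $1/I_p$, two-step estimates with variance $1/K_p$, and, if $J>0$, regular coherent shifts with variance $1/J$.*

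## 7. Concluding Remarks

When latent curves vary between subjects, an optimally estimated lag must depend on the other components in the study. The dependence introduced by the least squares step of XCR is therefore useful. With the best pairwise criterion, this step recovers at least three quarters of the information for four Gaussian components, and nearly all of it when the noise is small.

Our results are first-order asymptotic statements for an exact shift model in white noise. They do not cover sparse designs, boundary windows or nonlinear warps, and Theorem 2(a) assumes asymptotic linearity. The best accuracy of an ordering rule that may cycle with a prescribed positive probability remains open.

## Appendix: Proofs

### A.1 Preliminaries

Identify a component with its coordinates in a basis of $H$, and let $\gamma$ be the law of pure noise. Given $Z=z$, component $j$ has the positive density $\exp\{(\langle x,U_{\theta_j}z\rangle-\|z\|^2/2)/\sigma^2\}$ with respect to $\gamma$. Hence the law of $(Z,X_1,\dots,X_q)$ is equivalent to $P\otimes\gamma^q$.

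We have $\|U_tz-z\|\le|t|\|Dz\|$ and $\langle Dz,z\rangle=0$. By dominated convergence, the model with $Z$ observed is differentiable in quadratic mean, with scores $\langle DZ,X_j\rangle/\sigma^2$. This property passes to the observed data, whose scores are the conditional expectations of these (Le Cam and Yang, 1988). The residuals $X_j-\bar X$ are independent of $(Z,\bar X)$, so the score for $\tau_{12}$ is $S_q$. It changes sign when $X_1$ and $X_2$ are interchanged. It is therefore orthogonal to the scores for $\theta_1+\theta_2$, for the other shifts and for $P$. This proves (2), and also

$$(s,\varphi)=\sigma^{-2}E\{\langle DZ,X_1\rangle\varphi_{12}\},\qquad\varphi\in\mathcal S. \tag{7}$$

If $\delta\varphi=0$, equivalence to a product measure allows us to fix a value of $X_3$. This gives $\varphi_{12}=\psi(X_1)-\psi(X_2)$ for a measurable $\psi$. By truncation and dominated convergence, differences of bounded $\psi$ are dense in $\mathcal G$. So are differences of *cylindrical* $\psi$, meaning smooth compactly supported functions of finitely many orthonormal coordinates.

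Throughout, $\mathcal Q$ denotes the set of finite rational combinations of Hermite functions on the line, or of the trigonometric basis on the circle.

### A.2 Proof of Theorem 1

For a centered square integrable $f(Z,X_1,X_2)$, with value $f_i$ at subject $i$, put

$$\mathbb G_nf=n^{-1/2}\sum_if_i,\qquad L_n(f)=\prod_i(1+n^{-1/2}f_i).$$

Then $L_n(f)=\exp(\mathbb G_nf-Ef^2/2)+o_p(1)$ and $EL_n(f)L_n(\tilde f)=(1+Ef\tilde f/n)^n$. Consequently, if $f$ and $\tilde f$ have $L^2$ norms at most $r$,

$$EL_n(f)^2\le e^{r^2},\qquad E\{L_n(f)-L_n(\tilde f)\}^2\le2re^{r^2}\|f-\tilde f\|_2. \tag{8}$$

By local asymptotic normality and uniform integrability, the likelihood ratio of $(\mathbf X_1,\mathbf X_2)$ under $\mathrm{pr}_h$ differs from $L_n(hs)$ by $o(1)$ in $L^1$.

Let $\xi$ denote any auxiliary variable that is conditionally independent of $(\mathbf X_1,\mathbf X_2)$ given $\mathbf Z=(Z_1,\dots,Z_n)$. Call a uniformly bounded sequence $T_n(\mathbf X_1,\mathbf X_2)$ *nearly separable* if it has the following property. For each $\eta>0$ there is an $m$ such that, for large $n$, $T_n$ is within $\eta$ in $L^2$ of a sum of $m$ products

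$$A_n(\mathbf Z,\xi,\mathbf X_1)\,B_n(\mathbf Z,\xi,\mathbf X_2),\qquad|A_n|,|B_n|\le1.$$

**Lemma 1.** *If $T_n$ is nearly separable, then $E_hT_n-E\{T_nL_n(hg)\}\to0$ for every $h$.*

*Proof.* Let $\mathcal F$ be the space of square integrable $f(Z,X_1,X_2)$ that are antisymmetric in $(X_1,X_2)$. For $f\in\mathcal F$, put $u(Z,X_1)=E(f\mid Z,X_1)$ and $u_j=u(Z,X_j)$, noting that $E(u_j\mid Z)=0$. Define two orthogonal projections on $\mathcal F$ by

$$\Pi_1f=E(f\mid X_1,X_2),\qquad\Pi_2f=u_1-u_2.$$

A function in both ranges belongs to $\mathcal G$. Conversely, conditioning $\delta\varphi=0$ on $(Z,X_1,X_2)$ shows that each $\varphi\in\mathcal G$ is in both ranges. The alternating projection theorem (von Neumann, 1950) states that the iterated product of two orthogonal projections converges strongly to the projection on the intersection of their ranges. Hence $(\Pi_1\Pi_2)^ks\to g$.

Let $\beta_n(f)=E\{T_nL_n(f)\}$. Conditioning on the data gives $\beta_n(f)=\beta_n(\Pi_1f)$. We claim that

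$$\beta_n(f)-\beta_n(\Pi_2f)\to0. \tag{9}$$

By (8), it suffices to prove this for bounded $f$, with $T_n$ replaced by one real product $A_nB_n$. Put $\epsilon=n^{-1/2}$ and

$$q_0=(1+\epsilon u_1)(1-\epsilon u_2),\qquad q_1=q_0+\epsilon(f-\Pi_2f).$$

For large $n$, these are conditional probability densities given $Z$, relative to the null law. They have the same two marginals, since $f-\Pi_2f$ has zero conditional mean given $(Z,X_1)$ and given $(Z,X_2)$.

Under $q_0$, the components are conditionally independent. Moreover $|q_1/q_0-1|\le C\epsilon$, where $C$ depends only on the bound for $f$. Their conditional maximal correlation under $q_1$ is therefore at most $C\epsilon$. For independent pairs, the maximal correlation between the two vectors is the largest of the individual maximal correlations (Witsenhausen, 1975). Applying this conditionally on $(\mathbf Z,\xi)$ gives

$$\Big|E\Big\{A_nB_n\Big(\prod_iq_{1i}-\prod_iq_{0i}\Big)\Big\}\Big|\le C\epsilon.$$

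The two products are $L_n(f-\epsilon u_1u_2)$ and $L_n(\Pi_2f-\epsilon u_1u_2)$, so (8) yields (9).

It follows that $\beta_n(hs)-\beta_n\{h(\Pi_1\Pi_2)^ks\}\to0$ for each $k$. Let $k\to\infty$ and use (8) once more. ∎

**Lemma 2.** *An asymptotically transitive ordering rule is nearly separable.*

*Proof.* We use a conditional version of the fact that tournaments with few cycles are close to orderings (Fox and Sudakov, 2008). Put $v_1=E(R_{12}\mid\mathbf Z,\mathbf X_1)$, and define $v_2$ symmetrically. Expanding the indicator of a cycle, as in Kalai (2002), gives

$$c_n=\tfrac14(1+3ER_{12}R_{23})=\tfrac14(1-3Ev_1^2).$$

Let $Y_j$ be the conditional quantile rank of $v_j$ given $\mathbf Z$, with ties broken by independent uniform variables, rescaled to $[-1,1]$. Given $\mathbf Z$, the variables $Y_1,Y_2$ are independent and uniform. With $R^*=\operatorname{sign}(Y_1-Y_2)$,

$$2Ev_1^2=E\{R_{12}(v_1-v_2)\}\le E|v_1-v_2|=E\{R^*(v_1-v_2)\}=2Ev_1Y_1.$$

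Therefore

$$2E\big(|Y_1-Y_2|\,1\{R_{12}\ne R^*\}\big)=E\{(R^*-R_{12})(Y_1-Y_2)\}=\tfrac23-2Ev_1Y_1\le\tfrac83c_n.$$

For every $t>0$, this gives $\mathrm{pr}(R_{12}\ne R^*)\le t+4c_n/(3t)$, so this probability tends to zero. Finally, divide $[-1,1]$ into $m$ equal intervals. Outside an event of probability $1/m$, $R^*$ is the sign of the difference of the two interval indices. That sign is a sum of $m$ products of the required form. ∎

*Part (a).* By coherence, $T_n=\exp(it\sqrt n\hat\tau_{12})$ is nearly separable, with $\xi=\mathbf X_3$ and $m=1$. Pass to a subsequence along which $(\sqrt n\hat\tau_{12},\mathbb G_ng)$ converges in law to $(T,G)$, where $G\sim N(0,J)$. Regularity and Lemma 1 give

$$e^{ith}Ee^{itT}=E\exp(itT+hG-h^2J/2),\qquad t,h\in\mathbb R.$$

This is impossible if $J=0$. Otherwise we conclude as in the usual convolution theorem (van der Vaart, 1998, Chapter 8). Both sides are entire in $h$, and $h=-it/J$ gives $Ee^{itT}=e^{-t^2/(2J)}Ee^{it(T-G/J)}$.

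*Part (b).* By Lemmas 1 and 2 and antisymmetry,

$$E_hR_{12}=\tfrac12E\big[R_{12}\{L_n(hg)-L_n(-hg)\}\big]+o(1).$$

The upper limit of its absolute value is at most the total variation distance between $N(hJ,J)$ and $N(-hJ,J)$, which is $2\Phi(|h|\sqrt J)-1$. This proves the bound.

For attainment, write $g=\psi(X_1)-\psi(X_2)$ and order the components by $\sum_i\psi(X_{ij})$. Break ties by a fixed coordinate of $X_{1j}$. Under $\mathrm{pr}_h$, $\mathbb G_ng$ converges to $N(hJ,J)$, which gives equality if $J>0$. If $J=0$, the tie-breaker gives $1/2$. ∎

### A.3 Proof of Theorem 4

We have $F_p=D\mu+\sum_ar_a\langle\bar X-\mu,e_a\rangle De_a$. Hence $2\sigma^2I_p=\|\mu'\|^2+\sum_a\lambda_ar_a\|De_a\|^2$, which is the stated formula.

Put $x_a=\langle X_1-\mu,e_a\rangle$ and $y_a=\langle X_2-\mu,e_a\rangle$. Decompose $\mathcal S$ into blocks by the Hermite degree in each pair $(x_a,y_a)$. Different indices $a$ are independent, and Gaussian chaoses of different orders are orthogonal. The blocks are therefore orthogonal for both $E\varphi^2$ and $E(\delta\varphi)^2$, so $J$ and $K_p$ are sums of their blockwise values.

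By (2), only two kinds of block contribute. The first is spanned by $x_a-y_a\in\mathcal G$ and contributes $\langle D\mu,e_a\rangle^2/(2\sigma^2)$ to both quantities. The second, for $a<b$, is spanned by $f_{ab}$ and $f_{ba}$, where $f_{ab}=(x_a+y_a)(x_b-y_b)/2$. For $\varphi=\alpha f_{ab}-\beta f_{ba}$,

$$(s,\varphi)=d_{ab}(\alpha\lambda_a+\beta\lambda_b),\qquad E\varphi^2=2\sigma^2\{\alpha^2(\lambda_a+\sigma^2/2)+\beta^2(\lambda_b+\sigma^2/2)\}.$$

Now $\delta f_{ab}=-\delta f_{ba}$ is the signed area of the triangle formed by the three components in coordinates $(a,b)$. It depends only on the noise and has second moment $3\sigma^4/2$. Thus $E(\delta\varphi)^2=3\sigma^4(\alpha+\beta)^2/2$.

Taking $\beta=-\alpha$ gives the formula for $J$. By (4),

$$V_p(\varphi)=2\sigma^2\Big\{\alpha^2\Big(\lambda_a+\frac{\sigma^2}p\Big)+\beta^2\Big(\lambda_b+\frac{\sigma^2}p\Big)+\frac{(p-2)\sigma^2}{4p}(\alpha-\beta)^2\Big\}.$$

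This is a diagonal form plus a form of rank one. Maximizing $(s,\varphi)^2/V_p(\varphi)$ by the Sherman–Morrison formula gives the formula for $K_p$. ∎

### A.4 Proof of Theorem 2

*Part (a).* By Le Cam's third lemma, regularity makes each pairwise influence function have inner product one with $s$. The average variance is a convex function of the family of influence functions, and is invariant under relabeling the components. Averaging over relabelings therefore does not increase it. The result is a common $\varphi\in\mathcal S$ with $(s,\varphi)=1$, for which $V_p(\varphi)\ge1/K_p$.

*A common step for (b) and (c).* Fix $q\in\{2,p\}$, and write $x=x_1+\dots+x_q$ and $v=x_1-x_2$. The posterior law of $Z$ is

$$P^x(dz)\propto\exp\{(\langle x,z\rangle-q\|z\|^2/2)/\sigma^2\}\,P(dz).$$

It is equivalent to $P$. Denote its mean by $m(x)$ and its covariance by $\Gamma_x$, so that $F_q=F(x)=Dm(x)$.

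By the Cameron–Martin theorem, translations by $a\in\mathcal Q$ preserve null sets. The law $P^{x+a}$ is the exponential tilt of $P^x$ by $\langle a,z\rangle/\sigma^2$. For almost every $x$, all these tilts integrate $\|z\|^2+\|Dz\|^2$. By convexity, so do the tilts in the real span of $\mathcal Q$. Hence $m(x+a)$ and $F(x+a)$ are smooth in $a$ on finite-dimensional subspaces of that span. The derivative of $F$ at $x$ is the bounded operator $\sigma^{-2}D\Gamma_x$.

A mixed difference of $\langle F(x),v\rangle$ in the variables $x_j$, with increments in $\mathcal Q$, has the form $\langle B(x),v\rangle+b(x)$. Here $B$ is the corresponding difference of $F$. Under $\gamma^q$, $v$ is a white noise independent of $x$. If the mixed difference vanishes almost everywhere, then so do both $B$ and $b$.

*Part (b).* By (7) and conditional independence,

$$E(S_p\varphi_{12})=(s,\varphi),\qquad E(S_p\varphi_{1k})=-E(S_p\varphi_{2k})=(s,\varphi)/2\quad(k\ge3).$$

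Thus $E(S_p\bar\varphi)=(s,\varphi)$. The Cauchy–Schwarz inequality gives $K_p\le I_p$, with equality only if $S_p$ is proportional to some $\bar\varphi$.

If $Z$ is nonrandom, then $F_q=DZ$ and $s\in\mathcal G$, so all four numbers are equal. If $\delta s\ne0$, then $J<I_2$, and (4) gives $K_p\ge I_2^2/V_p(s)>I_2$. It remains to show that $\delta s=0$ forces $Z$ to be nonrandom.

In that case $s$ is additive, so its mixed difference with increments $a_1$ in $x_1$ and $a_2$ in $x_2$ vanishes. The equation $b(x)=0$ reads

$$\langle F(x+a_1+a_2)-F(x+a_1),a_1\rangle=\langle F(x+a_1+a_2)-F(x+a_2),a_2\rangle.$$

Multiply both increments by a rational $t$, divide by $t^2$ and let $t\to0$. This shows that $D\Gamma_x$ is self-adjoint. If $\Gamma_xe=\lambda e$ with $\lambda>0$ and $e\ne0$, then

$$\lambda\|De\|^2=\langle D\Gamma_xe,De\rangle=\langle e,D\Gamma_xDe\rangle=-\langle De,\Gamma_xDe\rangle\le0,$$

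contradicting the injectivity of $D$. So $\Gamma_x=0$, and $P^x$, hence $P$, is a point mass.

*Part (c).* Suppose that $K_p=I_p$. Then $S_p$ is a sum of functions that each omit a component. Its mixed difference with increment $a$ in all $p$ variables therefore vanishes. The equation $B=0$ and the injectivity of $D$ show that, for almost every $x$ and all $a,a_0\in\mathcal Q$, the $p$th difference of $m$ with step $a$ vanishes at $x+a_0$. Hence $t\mapsto\langle m(x+ta),a\rangle$ is a polynomial.

Up to scaling, this function is the derivative of the cumulant generating function of $\langle Z,a\rangle$ under $P^x$. A law with a polynomial cumulant generating function is normal, possibly degenerate (Marcinkiewicz, 1939). Since $\mathcal Q$ is dense, $P^x$ is Gaussian.

To pass to $P$, let $\zeta_k$ be the independent principal component scores of $P^x$. For almost every $x$, the map $z\mapsto\langle x,z\rangle$ is a $P^x$-almost sure limit of continuous linear functionals, so it is an affine series in the $\zeta_k$. Also $\|z\|^2$ is a sum of quadratic polynomials in the individual $\zeta_k$. For each $N$, the density $dP/dP^x$ thus factors into exponentials of quadratics in $\zeta_1,\dots,\zeta_N$ separately, times a function of the remaining scores. The scores are therefore independent and normal under $P$, and $P$ is Gaussian.

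For Gaussian $P$, Theorem 4 shows that $K_p=I_p$ if and only if $d_{ab}=0$ whenever $\lambda_a\ne\lambda_b$. This says that $D$, or equivalently every $U_t$, preserves each eigenspace with positive eigenvalue. These eigenspaces are finite-dimensional, and the condition is equivalent to the covariance commuting with translations. On the line, $D$ has no nonzero finite-dimensional invariant subspace, so the covariance must vanish.

*Part (d).* With $r=\max(r_a,r_b)$,

$$\frac{(r_a-r_b)^2}{4+(p-2)(2-r_a-r_b)}\le\frac{r^2}{2p(1-r)}.$$

Theorem 4 now gives $I_p-K_p\le(p-2)I_p/(2p)$. Formula (5) with $\mu=0$ and $\lambda\to0$ shows that the constant is sharp.

Next consider the third model of Section 5. Given $q$ components, the posterior probabilities $\omega_k$ of $\eta=k$ are proportional to $\exp(\nu^21\{k=\eta\}+\nu\varepsilon_k)$. Here $\nu^2=0.8\,q\log N$, and the $\varepsilon_k$ are independent standard normal variables. The $f_k'$ are orthogonal with equal norms, so

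$$2\sigma^2I_q/E\|Z'\|^2=E\sum_k\omega_k^2=E\omega_\eta.$$

For $q=2$, $\max_k\varepsilon_k\sim(2\log N)^{1/2}$ exceeds $\nu+\varepsilon_\eta$ by a diverging amount, so $\omega_\eta\to0$ in probability. For $q\ge3$, the false weights sum to $O_p(Ne^{\nu^2/2})$, while the true weight is $e^{\nu^2+O_p(\nu)}$. Since $\nu^2/2\ge1.2\log N$, we get $\omega_\eta\to1$. Hence $K_p/I_p\le pI_2/(2I_p)\to0$. ∎

### A.5 Proof of Theorem 3

Let $\mathrm{Tan}(P)$ be the closure in $L^2(P;H)$ of the gradients of cylindrical functions. We use the following fact (Ambrosio, Gigli and Savaré, 2008, Theorem 8.3.1 and Proposition 8.4.5). For an absolutely continuous curve of laws $P_t$ on a separable Hilbert space, the metric derivative equals, for almost every $t$, the norm of the projection on $\mathrm{Tan}(P_t)$ of any square integrable velocity field solving the continuity equation.

Our curve is Lipschitz and has velocity field $z\mapsto Dz$. The $U_t$ are isometries commuting with $D$, so neither quantity depends on $t$. Thus $w$ exists and

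$$w^2=\sup_{\psi\ \mathrm{cylindrical}}\frac{\{E\langle\nabla\psi(Z),DZ\rangle\}^2}{E\|\nabla\psi(Z)\|^2}. \tag{10}$$

For cylindrical $\psi$, put $\varphi=\psi(X_1)-\psi(X_2)$ and $\psi_\sigma(z)=E\{\psi(X_1)\mid Z=z\}$. Gaussian integration by parts in (7) and Bessel's inequality give

$$(s,\varphi)=E\langle\nabla\psi_\sigma(Z),DZ\rangle, \tag{11}$$

$$E\varphi^2=2E\operatorname{var}\{\psi(X_1)\mid Z\}\ge2\sigma^2E\|\nabla\psi_\sigma(Z)\|^2.$$

A smooth cutoff shows that $\nabla\psi_\sigma\in\mathrm{Tan}(P)$. Therefore (3) and (10) yield $2\sigma^2J\le w^2$. For fixed $\psi$ and $\sigma\to0$, bounded convergence gives $(s,\varphi)\to E\langle\nabla\psi(Z),DZ\rangle$ and $E\varphi^2/(2\sigma^2)\to E\|\nabla\psi(Z)\|^2$. Hence $2\sigma^2J\to w^2$.

Let $(b_k)$ be a smooth orthonormal basis from $\mathcal Q$. Comparing $F_q$ with the estimate $-\sum_{k\le N}\langle\bar X,Db_k\rangle b_k$ gives

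$$E\|F_q-DZ\|^2\le\sum_{k>N}E\langle DZ,b_k\rangle^2+\frac{\sigma^2}q\sum_{k\le N}\|Db_k\|^2.$$

Letting $\sigma\to0$ and then $N\to\infty$ shows that $2\sigma^2I_q\to E\|Z'\|^2$. Both limits follow, since $I_2\le K_p\le I_p$ and $E\|U_tZ-Z\|^2/t^2\to E\|Z'\|^2$.

If $P_t=P$ for all $t$, then $w=0$ and $J=0$. Conversely, suppose $J=0$. Identity (11) also holds for the cosine and sine of $\langle x,a\rangle$. It shows that $Ee^{i\langle U_tZ,a\rangle}$ has derivative zero at $t=0$ for every $a\in H$. Replacing $a$ by $U_{-t}a$ gives derivative zero at every $t$, so $P_t=P$. ∎

To obtain (6), note that $t\mapsto U_tf$ is a smooth embedded closed curve of constant speed in a finite-dimensional space. Every smooth function $k(t)$ on it extends with gradient tangent to the curve, and normal components only enlarge the denominator in (10). Thus

$$\frac{w^2}{\|f'\|^2}=\sup_k\frac{(\int k'\pi)^2}{\int k'^2\pi}.$$

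The orthogonal complement of the derivatives $k'$ in $L^2(\pi)$ is spanned by $1/\pi$. The projection of the constant $1$ on this complement has squared norm $1/\int\pi^{-1}$, which proves (6).

### A.6 Proof of Theorem 5

Let $\chi_m(x,y)$ enumerate the cosines and sines of $\langle x,a\rangle+\langle y,a'\rangle$, for $a,a'\in\mathcal Q$. In the coherent case, use only $a'=0$. Define the $\ell^2$-valued function

$$\Delta(x,y)=\big(\omega_m\{\chi_m(x,y)-\chi_m(y,x)\}\big)_{m\ge1},$$

where $\omega_m=2^{-m}(1+\|Da\|+\|D^2a\|+\|Da'\|+\|D^2a'\|)^{-2}$. Then $\Delta$ is bounded. Its first derivatives with respect to shifts of the arguments are bounded in $L^2$, and its second derivatives are bounded in $L^1$.

In the two-step case, equip $\mathcal S$ with the quadratic form $V=V_p$. In the coherent case, equip $\mathcal G$ with $V(\varphi)=E\varphi^2$. Let $\varphi^\circ$ represent the functional $(s,\cdot)$ in this Hilbert space, so that $V(\varphi^\circ)$ is $K_p$ or $J$. The map $T\alpha=\sum_m\alpha_m\Delta_m$ from $\ell^2$ has dense range.

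The operator $\Sigma=T^*T$ is the second moment of $\bar\Delta$ or of $\Delta_{12}$, respectively. The vector $b=T^*\varphi^\circ=E(s\Delta)$ is the mean derivative of $\Delta$ with respect to a shift of its first argument. Both can be estimated by sample means.

For the pair $(j,k)$, round the starting values $\tilde\tau$ to the grid $n^{-1/2}\mathbb Z$ and use them to align the components involved to component $k$. From the aligned data, compute $\hat\Sigma$, $\hat b$ and the mean $\hat m$ of $\Delta_{jk}$. Put

$$\hat\alpha=(\hat\Sigma+n^{-1/8})^{-1}\hat b,\qquad\hat\tau_{jk}=\tilde\tau_{jk}+\langle\hat\alpha,\hat m\rangle/\langle\hat\alpha,\hat b\rangle.$$

In the coherent case this uses components $j$ and $k$ only. In the two-step case, other components enter only through the weights $\hat\alpha$.

Because of the rounding, we may treat the starting values as deterministic. Then $\hat\Sigma-\Sigma$ and $\hat b-b$ are $O_p(n^{-1/2})$, and

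$$\hat m=m_0+(\tau_{jk}-\tilde\tau_{jk})b+O_p(n^{-1}),$$

where $m_0=O_p(n^{-1/2})$ is the mean for perfectly aligned data. With $\alpha_n=(\Sigma+n^{-1/8})^{-1}b$, we have $\|\alpha_n\|=O(n^{1/8})$ and $\hat\alpha-\alpha_n=O_p(n^{-1/4})$. By the spectral theorem,

$$T\alpha_n=TT^*(TT^*+n^{-1/8})^{-1}\varphi^\circ\to\varphi^\circ.$$

Consequently $\langle\hat\alpha,\hat b\rangle\to V(\varphi^\circ)$ in probability, and $\hat\tau_{jk}$ has influence function $\varphi^\circ/V(\varphi^\circ)$. Since $\varphi^\circ$ is equivariant under a common translation, this function is the same for all pairs. Regularity follows from Le Cam's third lemma. The variances $1/K_p$ and $1/J$ follow from the definition of $V$, and coherence follows from $\varphi^\circ\in\mathcal G$.

For the bound $1/I_p$, let the $\chi_m$ depend on all $p$ components, antisymmetrize them in components $j$ and $k$, and take $V(\varphi)=E\varphi^2$. The same argument applies with $\varphi^\circ=S_p$. The residual shifts of the other components drop out of the expansion of $\hat m$ by antisymmetry. ∎
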